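# A Sharp Threshold for Key Reuse in Noisy Bilinear Compressive Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bilinear compressive security (BCS), a sparse message $x\in\mathbb C^n$ is encrypted as $h*Qx$, where $Q$ is a secret $m\times n$ matrix and $h$ is a fresh random filter. The filter is meant to make $Q$ reusable, but the existing guarantee only concerns uniqueness of the key. We prove that, in additive Gaussian noise, BCS hides the messages themselves from a computationally unbounded eavesdropper, and we determine for how long.

We take a Gaussian key with $m\le n$, filters with a fixed number $\sigma$ of random equal-power taps, and a signal energy $\log^4m\le E\le m/(\sqrt n\log^4m)$. The messages are random $s$-sparse unit vectors with $\log^2m\le s\le E/\log m$. Without a filter, ciphertexts and plaintexts stay asymptotically independent for order $M_0=\sqrt{mn}/E$ messages. With the filter, this lifetime has order $M_0^2\min\{2\sigma\log m,\ s\sqrt{m/n}\}$. When $s\sqrt{m/n}\gg\log m$, the threshold is sharp, including the constant $2\sigma$. With public random changes of basis, secrecy for $(2-\varepsilon)\sigma M_0^2\log m$ messages also holds against adaptively chosen plaintexts.

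## I. Introduction

A sparse vector $x\in\mathbb C^n$ can be recovered from a few random measurements $Qx\in\mathbb C^m$ by anyone who knows $Q$. If $Q$ is Gaussian, secret and used once, the measurements reveal only the norm of $x$ [2]. Compression then doubles as encryption, an idea known as *compressive security* [3]. Since $Q$ is much larger than the message, the idea is most attractive when $Q$ can be reused.

### A. Reusing the key

Linearity makes reuse dangerous, because $n$ linearly independent plaintexts and their measurements determine $Q$. Flinth, Orlicki, Einsele and Wunder [1] therefore proposed that the sender, Alice, convolve each $Qx$ with a private random sparse filter. The receiver, Bob, removes it by blind deconvolution. They showed that, for phase-symmetric filters, at least order $\max(n,(n/s)^2)$ plaintexts of sparsity $s$ are needed before the ciphertext distributions determine every key up to a phase.

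That result shows that some keys can be confused with each other. It does not bound what an eavesdropper, Eve, learns about the messages. Both this issue and the effect of finitely many observations are left open in [1]. We therefore ask: *how many messages can one key keep secret, and how much of this is due to the filter?*

### B. Bilinear compressive security with noise

We answer this question when the ciphertext also contains Gaussian noise, added by Alice or by the channel. Eve sees exactly what Bob sees. Let $E$ be the signal energy of a ciphertext whose $m$ entries have unit variance. Bob decrypts efficiently to any fixed accuracy once $E$ is a large enough multiple of $s\log m$. Put

$$M_0=\frac{\sqrt{mn}}{E},\qquad M_1=2\sigma M_0^2\log m,\qquad M_2=s\sqrt{\frac mn}\,M_0^2 .$$

We call $M$ transmissions secret if the list of ciphertexts is asymptotically independent of the list of plaintexts in total variation. Our main result, Theorem 10, holds for the distributions and parameter range given in the abstract. It states that

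- secrecy holds if $M\le(1-\varepsilon)M_1$ and $M=o(M_2)$;
- secrecy fails if $M\ge(1+\varepsilon)M_1$ or $M/M_2\to\infty$.

With the same noise but no filter, secrecy ends at order $M_0$ (Theorem 4). For example, take $m=n^{0.9}$, $s=n^{0.1}$ and $E=n^{0.11}$. The filter raises the lifetime from order $n^{0.84}$ to $2\sigma n^{1.68}\log m$. In this regime it squares the lifetime, up to the factor $2\sigma\log m$.

### C. Related work

*Compressive and physical layer security.* Known plaintext attacks on the linear scheme are analyzed in [4], reuse of a secret block structure in [5], and Bob's deconvolution problem in [6]. The threshold $M_1$ is a counterpart of Shannon's unicity distance [7]. The use of private randomness at the sender to confuse an eavesdropper is central to wiretap coding [8], where Bob needs a better channel. Unknown transmission times are known to help covert communication [9].

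*High-dimensional statistics.* For one repeated plaintext and one tap, our model is multi-reference alignment with an additional random phase. Romanov, Bendory and Ordentlich [10] found a phase transition for estimation in high-dimensional multi-reference alignment.

Our proof uses the conditional second moment method [11], [12]. The truncation that produces the factor 2 follows these works and Niles-Weed and Zadik [13], whose theorem concerns normalized divergence in additive Gaussian models. Here the filters enter through the covariance, and we need vanishing total variation. This requires controlling an $mM$-dimensional determinant up to a factor $1+o(1)$. We do so by combining a Poincaré inequality for random delays with an entropy argument of Bobkov and Götze [14].

### D. Structure of the article

Section II defines the scheme and the attack. Section III treats decryption. Section IV contains the secrecy theorems and the matching attacks, and Section V concludes.

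## II. System model

### A. Encryption and decryption

The key $Q\in\mathbb C^{m\times n}$ has independent standard complex Gaussian entries. Alice encrypts unit vectors $x_1,\dots,x_M$ as

$$y_k=\sqrt r\;h_k*Qx_k+\sqrt{1-r}\;z_k,\qquad h_k=\frac1{\sqrt\sigma}\sum_{p=1}^{\sigma}\theta_{kp}\,e_{t_{kp}} .\tag{1}$$

Here $r=E/m$, the convolution is cyclic, and $z_k\sim\mathcal{CN}(0,I_m)$. The delays $t_{k1},\dots,t_{k\sigma}$ are uniformly random distinct elements of $\mathbb Z_m$, and the phases $\theta_{kp}$ are uniform on the unit circle. The key, noise vectors, delay tuples and phases are independent. Bob knows $Q$ and wants $x_k$ up to a unit scalar.

We let $m\to\infty$ with $\sigma$ fixed, and write $L=\log m$ and $\kappa=mr^2=E^2/m$. **Throughout, we assume**

$$m\le n,\qquad L^4\le E\le \frac{m}{L^4\sqrt n}.\tag{2}$$

This implies

$$\kappa\le\frac{\kappa n}m\le L^{-8},\qquad n\le m^2L^{-16}.\tag{3}$$

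Constants $c,C>0$ may depend on $\sigma$ and on the constants in the hypotheses.

Let $X$ have rows $x_k^T$, and define

$$G=XX^*,\qquad \Lambda=\|G\|,\qquad P_{kl}=|G_{kl}|^2 .$$

Then $\Lambda\ge1$, $M\le n\Lambda$, and $\sum_lP_{kl}=(G^2)_{kk}\le\Lambda$. We write $J$ for the $M\times M$ all-ones matrix.

Let $\omega=e^{-2\pi i/m}$, $a_k(j)=\sum_th_k(t)\omega^{jt}$ and $D_j=\operatorname{diag}(a_k(j))_k$. Note that $|a_k(j)|^2\le\sigma$ and $\mathbb E|a_k(j)|^2=1$. The unitary Fourier transform turns (1) into

$$\hat y_k(j)=\sqrt r\,a_k(j)\,x_k^Tw_j+\sqrt{1-r}\,\hat z_k(j),$$

where the rows $w_j^T$ of the transformed key are independent standard Gaussian vectors. Given $X$ and the filter list $h=(h_k)$, the vector $Y=(\hat y_k(j))_{j,k}$ therefore has law $\mathcal{CN}(0,I+B(h))$, where

$$B(h)=\bigoplus_{j\in\mathbb Z_m}B_j,\qquad B_j=r(D_jGD_j^*-I),\qquad\|B(h)\|\le\sigma r\Lambda .\tag{4}$$

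### B. Attack model

A *random $s$-sparse list* consists of independent plaintexts, each with a uniformly random support of size $s$ and normalized complex Gaussian entries. Up to normalization, this is the model in the experiments of [1].

**Attack model.** Eve has unlimited computing power and knows all distributions. She receives a random $s$-sparse list $X$ and $M$ ciphertexts under one key. She must decide whether they encrypt $X$ or an independent list $X'$.

**Definition 1.** The *advantage* $\operatorname{Adv}(M)$ is the total variation distance between her two possible views. Equivalently, it is the distance between the law of $(X,Y)$ and the product of its marginals.

The advantage is nondecreasing in $M$. If it vanishes, the ciphertexts do not help Eve to predict any property of the list, even if she knows all plaintexts but one. Chosen plaintexts are treated in Theorem 5 and Corollary 11.

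*Remark 1.* Without noise, two ciphertexts already leak a function of the plaintexts. For $r=1$ and given filters, $m^{-1}\sum_j|\hat y_1(j)\hat y_2(j)|^2$ has mean $(1+P_{12})\|h_1*h_2\|^2$ and variance $O(1/m)$. Moreover, $\|h_1*h_2\|=1$ with probability $1-O(1/m)$.

## III. Correctness

Standard matched filtering is enough for Bob.

**Theorem 1.** *Let $x$ be an $s$-sparse unit vector, chosen independently of the key, filter and noise. With probability at least $1-n^{-10}$, Bob can compute in polynomial time a vector $\tilde x$ with $\operatorname{supp}\tilde x\subseteq\operatorname{supp}x$ such that, for some unit scalar $\theta$,*

$$\|\tilde x-\theta x\|_\infty\le C\sqrt{L/E},\qquad\|\tilde x-\theta x\|_2\le C\sqrt{sL/E}.$$

*Proof.* Bob forms the $m\times n$ array with $(t,i)$ entry

$$\frac1{m\sqrt r}\sum_j\hat y(j)\,\overline{\omega^{jt}w_j(i)}.$$

Given $h$, this entry has mean $h(t)x(i)$, and the terms of the sum are independent with bounded subexponential norms. By Bernstein's inequality and $\log n\le2L$, all entries are within $\tau=C\sqrt{L/E}$ of their means with the stated probability.

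Bob sets the entries of modulus at most $\tau$ to zero. The result is supported within the support of $hx^T$ and has entrywise error at most $2\tau$. He outputs $\sqrt\sigma$ times any nonzero row, or zero if there is none. ∎

Since $M_1\le n^2$ for large $m$, a union bound covers all messages sent during the lifetime of the key.

## IV. Security analysis

### A. Preliminaries

Let $\mathbb E_0$ denote expectation under white noise $\mathcal{CN}(0,I)$. Let $\varphi_B$ be the density of $\mathcal{CN}(0,I+B)$ with respect to white noise, and put $\Psi_B=Y^*BY-\operatorname{tr}B$.

**Lemma 2.** *Let $B,B'$ be Hermitian with norms at most $\delta\le1/10$.*

*(a) Under $\mathcal{CN}(0,I+B')$, the statistic $\Psi_B$ has mean $\operatorname{tr}BB'$ and variance at most $2\|B\|_F^2$. Moreover,*
$$\log\mathbb Ee^{\Psi_B}=\operatorname{tr}BB'+\big(\tfrac12+O(\delta)\big)\|B\|_F^2.$$

*(b) Under $\mathcal{CN}(0,I+B)$, the variable $\log\varphi_B$ has mean $(\frac12+O(\delta))\|B\|_F^2$ and variance $\|B\|_F^2$.*

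*(c) We have $\mathbb E_0\varphi_B\varphi_{B'}=\det(I-BB')^{-1}$. For $0\le\lambda\le1$,*

$$\log\mathbb E_0(\varphi_B\varphi_{B'})^\lambda=\lambda^2\operatorname{tr}BB'+\Big(\frac{\lambda^2-\lambda}2+O(\delta)\Big)\big(\|B\|_F^2+\|B'\|_F^2\big).$$

*Proof.* For a standard complex Gaussian vector $g$ and Hermitian $A$ with $\|A\|\le1/2$, the form $g^*Ag$ has mean $\operatorname{tr}A$ and variance $\|A\|_F^2$. Also,

$$\log\mathbb Ee^{g^*Ag}=-\log\det(I-A)=\operatorname{tr}A+\big(\tfrac12+O(\|A\|)\big)\|A\|_F^2 .$$

For (a), take $A=(I+B')^{1/2}B(I+B')^{1/2}$. For the other parts, use

$$\varphi_B(Y)=\det(I+B)^{-1}\exp\big(Y^*B(I+B)^{-1}Y\big).$$

Take $A=B$ in (b), and $A=\lambda B(I+B)^{-1}+\lambda B'(I+B')^{-1}$ in (c). For $\lambda=1$, the exact formula follows from $(I+B)(I-A)(I+B')=I-BB'$. ∎

We use two matrix inequalities from [15], both in dimension $d$.

- If $A_k$ are independent and $0\preceq A_k\preceq I$, then $\mathbb P(\|\sum A_k\|\ge u)\le d\,2^{-u}$ for $u\ge6\|\sum\mathbb EA_k\|$.
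- For fixed $A_k$ and independent uniform signs, $\mathbb P(\|\sum\pm A_k\|\ge u)\le2d\,e^{-u^2/(2v)}$, where $v=\max(\|\sum A_kA_k^*\|,\|\sum A_k^*A_k\|)$.

**Lemma 3.** *A random $s$-sparse list with $1\le s\le n$ has the following properties.*

*(a) With probability tending to one, $\Lambda\le C(M/n+L)$ and $\|P-J/n\|\le C(M/(ns)+L)$.*

*(b) For $k\ne l$, we have $\mathbb E[P_{kl}\mid x_k]=1/n$, $\ \mathbb E|G_{kl}|\le s/n$ and $\mathbb EP_{kl}^2\le4/(ns^2)+2/n^2$.*

*(c) Always, $\|P\|_F^2\ge M^2/(ns^2)$.*

*Proof.* We have $\mathbb Exx^*=I/n$. This gives the conditional mean in (b), and the first matrix inequality gives the bound on $\Lambda$. Given the support $S$ of $x$, the fourth moments of the sphere give

$$\mathbb E\big[|x^*Ax|^2\mid S\big]=\frac{|\operatorname{tr}A_S|^2+\|A_S\|_F^2}{s(s+1)},\tag{5}$$

where $A_S$ is the principal submatrix. For traceless $A$, both terms in the numerator have expectation at most $(s/n)\|A\|_F^2$.

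The matrix $P-J/n$ is the Gram matrix of the traceless matrices $x_kx_k^*-I/n$. As vectors, these have norm at most one and covariance at most $2I/(ns)$. The first matrix inequality, applied to their outer products, completes (a).

Let $u$ be the size of the intersection of two supports. Then $\mathbb Eu=s^2/n$, so Cauchy–Schwarz gives $\mathbb E|G_{kl}|\le s/n$. Applying (5) twice gives

$$\mathbb EP_{kl}^2=\frac{2\,\mathbb E[u(u+1)]}{s^2(s+1)^2},\qquad\text{where}\quad\mathbb E[u(u-1)]=\frac{s^2(s-1)^2}{n(n-1)}.$$

This proves (b). Finally,

$$\|P\|_F^2=\Big\|\sum_k(x_kx_k^*)^{\otimes2}\Big\|_F^2\ge\sum_i\Big(\sum_k|x_k(i)|^4\Big)^2\ge\frac1n\Big(\frac Ms\Big)^2 .\qquad∎$$

### B. A baseline: no filter

**Theorem 4.** *Let $s\le E$, and replace every filter in (1) by $e_0$. Then $\operatorname{Adv}(M)\to0$ if $M/M_0\to0$, and $\operatorname{Adv}(M)\to1$ if $M/M_0\to\infty$.*

*Proof.* Now $\|B\|_F^2=\kappa\sum_{k\ne l}P_{kl}$. Since $M_0^2=n/\kappa$, its mean is $M(M-1)/M_0^2$. In the first case, Lemma 2(c) gives $\mathbb E_0\varphi_B^2\to1$ in probability. Both of Eve's views are thus close to $X$ paired with independent white noise.

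In the second case we may assume $M\le n$, since $M_0=o(n)$. Then $\|B\|\to0$ in probability. The variables $P_{kl}$ with $k<l$ are uncorrelated and have variance at most $1/n$. Hence $\|B\|_F^2\sim(M/M_0)^2$ in probability.

For the matrix $B'$ of an independent list, Lemma 3(b) gives

$$\mathbb E|\operatorname{tr}BB'|\le (M/M_0)^2s^2/n=o\big((M/M_0)^2\big).$$

By Lemma 2(a) and Chebyshev's inequality, the test $\Psi_B\ge\frac12\|B\|_F^2$ succeeds. ∎

### C. Random filters: a criterion for secrecy

The next theorem concerns fixed plaintext lists, which need not be random or sparse.

**Theorem 5.** *Fix $\varepsilon>0$. Suppose that a sequence of lists of unit vectors satisfies, for some $\alpha=\alpha(m)\in[0,1]$,*

*(i) $\kappa\Lambda=O(L)$ and $\kappa\|P-\alpha J\|\to0$;*

*(ii) $\kappa^2\|P\|_F^2/m\to0$;*

*(iii) $\beta:=\kappa\alpha M\le(2-\varepsilon)\sigma L$.*

*Then the total variation distance between the law of $(y_1,\dots,y_M)$ and white noise tends to zero.*

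For instance, every list of $M=o(m/E^2)$ unit vectors qualifies, with $\alpha=0$.

We assume (i)–(iii) for the rest of this subsection. By (2), (3) and $M\le n\Lambda$,

$$\gamma:=r\Lambda=O(L^{-3}),\qquad r^2\Lambda=O(L/m),\qquad mr^4M=O(L^{-7}).\tag{6}$$

The second moment of the likelihood ratio involves two independent filter lists $h,h'$. Write $B=B(h)$ and $B'=B(h')$, and define the cross-correlations

$$c_k=\frac1\sigma\sum_{p,q}\theta_{kp}\overline{\theta'_{kq}}\;e_{t_{kp}-t'_{kq}},\qquad\mu=\frac1M\sum_kc_k .$$

Let $N_t$ count the triples $(k,p,q)$ with lag $t_{kp}-t'_{kq}=t$. Then $\sum_tN_t=\sigma^2M$ and $|\mu(t)|\le N_t/(\sigma M)$. Parseval's identity gives $\operatorname{tr}BB'=U+\sum_jd_j$, where

$$U=\kappa\sum_{k\ne l}P_{kl}\langle c_k,c_l\rangle,\qquad d_j=r^2\sum_k\big(|a_k(j)|^2-1\big)\big(|a'_k(j)|^2-1\big).$$

Since $\|c_k\|\le\sigma$, condition (i) implies, uniformly in $h$ and $h'$,

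$$\operatorname{tr}BB'=\beta M\|\mu\|^2+o(M).\tag{7}$$

Define the remainder $R$ by $\det(I-BB')^{-1}=e^{U+R}$. Call $(h,h')$ *aligned* if $\kappa\alpha\max_tN_t>1/24$. We bound in turn the remainder, the unaligned pairs and the aligned pairs.

The first tool shows that sums over frequencies concentrate, although the $m$ Fourier coefficients of a filter depend on only $\sigma$ taps.

**Lemma 6.** *For finitely many independent filters as in (1), with $m\ge\sigma^2$, put $\zeta(j)=(\theta_{kp}\omega^{jt_{kp}})_{k,p}$. Let $f$ be a smooth real function on the corresponding torus, and set*

$$F=\sum_jf(\zeta(j)),\qquad\Gamma=\sum_j\|\nabla f(\zeta(j))\|^2,$$

*with derivatives taken in the angles. Then $\operatorname{Var}F\le2\,\mathbb E\Gamma$. If all first partial derivatives of $f$ are bounded by $1/(\pi\sigma m)$, then also*

$$\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{12\Gamma}.$$

*Proof.* First consider one uniform tap $(\theta,t)$ and smooth functions $f_j(\zeta)=\sum_{u\in\mathbb Z}f_{ju}\zeta^u$ on the circle. For $u\neq0$, the map $j\mapsto uj$ on $\mathbb Z_m$ is at most $|u|$-to-one. Orthogonality and Cauchy–Schwarz give

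$$\operatorname{Var}\sum_jf_j(\theta\omega^{jt})=\sum_{u\ne0}\mathbb E_t\Big|\sum_jf_{ju}\omega^{ujt}\Big|^2\le\sum_{j,u}u^2|f_{ju}|^2=\sum_j\mathbb E|f_j'|^2 .$$

Next fix all filters except $h_k$, and let $\Gamma_k$ be the part of $\Gamma$ belonging to its angles. If the delays of $h_k$ were independent, the Efron–Stein inequality would give $\operatorname{Var}_kF\le\mathbb E_k\Gamma_k$. Independent delays are distinct with probability at least $1/2$, so conditioning on this at most doubles the variance. It does not change $\mathbb E_k\Gamma_k$, because each $(\zeta_{kp}(j))_p$ remains uniform. Thus $\operatorname{Var}_kF\le2\mathbb E_k\Gamma_k$, and Efron–Stein proves the first claim.

Under the derivative bound, changing one filter changes $F$ by at most one. Write $\operatorname{Ent}Z=\mathbb EZ\log Z-\mathbb EZ\log\mathbb EZ$. For $0<\lambda\le1$,

$$\operatorname{Ent}_ke^{\lambda F}\le\operatorname{Cov}_k(\lambda F,e^{\lambda F})\le\lambda^2\big(\max_{h_k}e^{\lambda F}\big)\operatorname{Var}_kF\le6\lambda^2\,\mathbb E_k[\Gamma_ke^{\lambda F}].$$

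Subadditivity of entropy and its variational formula [16, Ch. 4] yield

$$\operatorname{Ent}e^{\lambda F}\le6\lambda^2\mathbb E[\Gamma e^{\lambda F}]\le\frac{\lambda^2}2\Big(\operatorname{Ent}e^{\lambda F}+\mathbb Ee^{\lambda F}\log\mathbb Ee^{12\Gamma}\Big).$$

The derivative of $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ equals $\operatorname{Ent}e^{\lambda F}/(\lambda^2\mathbb Ee^{\lambda F})$, so it is at most $\log\mathbb Ee^{12\Gamma}$. Integrate over $(0,1]$. ∎

**Lemma 7.** $\mathbb Ee^{2R}\le1+o(1)$.

*Proof.* *Step 1: expansion.* Fix a frequency $j$ and put

$$V=D_jX,\quad V'=D_j'X,\quad S=V^*V',\quad\Omega=(\sigma\Lambda I+S^*S)^{1/2},\quad Z=B_jB_j'.$$

A *monomial* is a product of factors $S,S^*$, of weight one, and $V^*V$, $V'^*V'$, $\sigma\Lambda I$, of weight two. All factors have norm at most $\sigma\Lambda$, and $\Omega\succeq I$. We bound the weight-two factors in operator norm and apply Hölder's inequality for Schatten norms to the others. For a monomial $\Pi$ of weight at most $i$, this gives

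$$|\operatorname{tr}\Pi|\le\operatorname{tr}\Omega^i,\qquad\|\Pi\|_F^2\le\operatorname{tr}\Omega^{2i},\qquad\|\Pi\|\le\|\Omega\|^i\le(2\sigma\Lambda)^i.\tag{8}$$

With $H=VV^*$ and $H'=V'V'^*$, we have $Z=r^2(H-I)(H'-I)$. So $Z^i/r^{2i}$ is a signed sum of the $4^i$ words obtained by deleting letters from $(HH')^i$.

The empty word has trace $M$. The trace of any other word is that of a monomial with one factor for each pair of cyclically adjacent letters. The factor has weight two only if the letters are equal, which requires a deleted letter between them. The total weight is therefore at most $2i$, and

$$|\operatorname{tr}Z^i|\le r^{2i}M+(2r)^{2i}\operatorname{tr}\Omega^{2i}.$$

Define the following functions of $\zeta(j)$, which now contains the taps of both lists:

$$f=d_j+\tfrac12\operatorname{tr}Z^2,\qquad g=r^6\operatorname{tr}\Omega^6.$$

Let $F_1$ and $F_0\ge0$ be the sums of $f$ and $g$ over $j$. We have $-\log\det(I-Z)=\sum_{i\ge1}\operatorname{tr}Z^i/i$ and $r\|\Omega\|\le2\sigma\gamma\to0$. Summing the terms with $i\ge3$ and using (6), we obtain

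$$R\le F_1+CF_0+o(1).\tag{9}$$

*Step 2: means.* We have $\mathbb Ed_j=0$. By phase symmetry, and because the diagonal entries of $B_j$ are independent and centered, $\mathbb E[(B_j)_{ab}(B_j)_{cd}]$ vanishes unless $a=d$ and $b=c$. The same holds for $B'_j$. In

$$\mathbb E\operatorname{tr}Z^2=\sum_{a,b,c,d}\mathbb E[(B_j)_{ab}(B_j)_{cd}]\;\mathbb E[(B'_j)_{bc}(B'_j)_{da}],$$

only terms with four equal indices survive. Hence $\mathbb EF_1=O(mr^4M)=o(1)$.

Next, $S=\sum_k\overline{a_k(j)}a'_k(j)\,X^*e_ke_k^*X$. Its coefficients are independent, symmetric and bounded by $\sigma$. The second matrix inequality applies with $v\le\sigma^2\Lambda$ and gives $\mathbb E\|\Omega\|^6\le C(\Lambda L)^3$. By (3) and (6),

$$\mathbb EF_0\le Cmn(r^2\Lambda L)^3=O(nL^6/m^2)=o(1).$$

*Step 3: derivatives.* The derivative of a factor in an angle of $h_k$ or $h'_k$ is a bounded multiple of $X^*e_ke_k^*X$. Let $\Pi$ have weight at most $i\le6$. The corresponding derivative of $\operatorname{tr}\Pi$ is then a sum of at most $i$ bounded multiples of terms $(X\Pi'X^*)_{kk}$. The monomials $\Pi'$ have weight at most $i-1$ and do not depend on $k$.

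Since $|(X\Pi'X^*)_{kk}|\le\|\Pi'X^*e_k\|$ and $\sum_k\|\Pi'X^*e_k\|^2\le\Lambda\|\Pi'\|_F^2$, the bounds (8) give

$$|\partial\operatorname{tr}\Pi|\le C\Lambda^{i-1},\qquad\|\nabla\operatorname{tr}\Pi\|^2\le C\Lambda\operatorname{tr}\Omega^{2i-2}.$$

We use $i=4$ for $f$ and $i=6$ for $g$, together with $|\partial d_j|\le Cr^2$. This yields

$$m(|\partial f|+|\partial g|)\le C(\kappa+\kappa\Lambda\gamma^2)\to0,$$

$$\|\nabla f\|^2\le C(r^4M+r^2\Lambda g),\qquad\|\nabla g\|^2\le Cr^2\Lambda g .$$

*Step 4: exponential moments.* Fix any $K>0$. For large $m$, Lemma 6 and Jensen's inequality give

$$\mathbb Ee^{KF_0}\le e^{o(1)}\,\mathbb Ee^{o(1)F_0}\le e^{o(1)}\big(\mathbb Ee^{KF_0}\big)^{1/2}.$$

Hence $\mathbb Ee^{KF_0}\to1$. A second application gives $\mathbb Ee^{KF_1}\le e^{o(1)}\mathbb Ee^{o(1)F_0}\le1+o(1)$. The claim follows from (9) and Cauchy–Schwarz. ∎

**Lemma 8.** $\mathbb E\big[e^{2U}\mathbf 1_{\text{not aligned}}\big]\le1+o(1)$.

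*Proof.* Condition on all delays and on $h'$. This determines whether the pair is aligned; suppose it is not. Write

$$c_k=\sum_p\theta_{kp}v_{kp},\qquad v_{kp}=\frac1\sigma\sum_q\overline{\theta'_{kq}}\,e_{t_{kp}-t'_{kq}}.$$

Then $2U=\theta^*A\theta$, where $A$ has entries $2\kappa P_{kl}\,v_{kp}^*v_{lp'}$ for $k\ne l$ and zero diagonal blocks.

The matrix with columns $v_{kp}$ has absolute column sums at most one and absolute row sums at most $\max_tN_t$. Its Gram matrix therefore has norm at most $\max_tN_t$. The Gram matrix is also positive semidefinite with diagonal at most one, so entrywise multiplication by it does not increase operator norms. We split $P=\alpha J+(P-\alpha J)$. Removing the diagonal blocks at most doubles the norm, so for large $m$,

$$\|A\|\le4\kappa\big(\alpha\max_tN_t+\sigma\|P-\alpha J\|\big)\le\tfrac13 .$$

A standard complex Gaussian has uniform phase and an independent modulus of mean $\sqrt\pi/2$. As $A$ has zero diagonal, Jensen's inequality gives, for a standard Gaussian vector $g$,

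$$\mathbb E_\theta e^{\theta^*A\theta}\le\mathbb Ee^{(4/\pi)g^*Ag}=\det\big(I-\tfrac4\pi A\big)^{-1}\le e^{2\|A\|_F^2}.$$

Let $I_{kl}$ indicate that the pairs $(h_k,h'_k)$ and $(h_l,h'_l)$ share a lag. Then $2\|A\|_F^2\le\sum_k\xi_k$, where

$$\xi_k=16\sigma^2\kappa^2\sum_{l<k}P_{kl}^2I_{kl}\le16\sigma^2\kappa^2\Lambda\le1 .$$

Now drop the restriction to unaligned pairs and expose the delays in order of $k$. Given the earlier delays, $I_{kl}=1$ has probability at most $\sigma^4/m$. Using $e^\xi\le1+2\xi$ on $[0,1]$, we get

$$\mathbb Ee^{\sum_k\xi_k}\le\exp(C\kappa^2\|P\|_F^2/m),$$

which tends to one by (ii). ∎

For aligned pairs we must discard rare events. Call $h$ *typical* if each $t\ne0$ is a difference of two delays of $h_k$ for at most $M/L^6$ indices $k$. If $M\ge cL^8$, a binomial tail bound shows that this fails with probability at most

$$m\,(e\sigma^2L^6/m)^{M/L^6}=o(1).$$

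For typical $h$ and $h'=h$, we have $\mu(0)=1$, $\|\mu\|_1\le\sigma$ and $|\mu(t)|\le\sigma L^{-6}$ for $t\ne0$. Thus (7) gives

$$\|B(h)\|_F^2=\beta M+o(M)\qquad\text{for typical }h.\tag{10}$$

**Lemma 9.** *There are functions $0\le\tilde\varphi_h\le\varphi_{B(h)}$ such that*

$$\mathbb E_h\mathbb E_0\tilde\varphi_h\to1,\qquad\mathbb E_{h,h'}\big[\mathbf 1_{\text{aligned}}\,\mathbb E_0\tilde\varphi_h\tilde\varphi_{h'}\big]\to0 .$$

*Proof.* If there are no aligned pairs, take $\tilde\varphi_h=\varphi_{B(h)}$. Otherwise $\kappa\sigma^2M>1/24$, so $M\ge cL^8$.

By (10), Lemma 2(b) and Chebyshev's inequality, there is a level $K=\beta M/2+o(M)$ such that $\log\varphi_{B(h)}\le K$ with probability $1-o(1)$ under $\mathcal{CN}(0,I+B(h))$, uniformly over typical $h$. Set $\tilde\varphi_h=\varphi_{B(h)}$ when $h$ is typical and this inequality holds, and $\tilde\varphi_h=0$ otherwise. This gives the first claim.

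Consider an aligned pair of typical lists. Put

$$T=\{t:N_t\ge M/L^2\},\qquad v=\|\mu|_T\|_2.$$

Then $|T|\le\sigma^2L^2$ and $\|\mu\|^2\le v^2+L^{-2}$. For $0\le\lambda\le1$ we have $\tilde\varphi_h\le e^{(1-\lambda)K}\varphi_{B(h)}^\lambda$. By Lemma 2(c), (6), (7) and (10),

$$\log\mathbb E_0\tilde\varphi_h\tilde\varphi_{h'}\le\beta M\big[(1-\lambda)^2+\lambda^2v^2\big]+o(M).$$

For $\lambda=1/(1+v^2)$, the bracket equals $v^2/(1+v^2)\le v/2$.

Let $b_T$ count the taps $(k,q)$ with $t'_{kq}\in\operatorname{supp}h_k-T$. Such a tap contributes more than once to $\sum_{t\in T}N_t$ only if two delays of $h_k$ differ by an element of $T-T$. By typicality, this affects at most $|T|^2M/L^6$ indices $k$. Therefore

$$\sigma Mv\le\sum_{t\in T}N_t\le b_T+O(M/L^2).$$

Alignment gives $\max_tN_t>M/(24\beta)$, so $b_T\ge cM/L$. Condition (iii) now yields

$$\mathbb E_0\tilde\varphi_h\tilde\varphi_{h'}\le m^{(1-\varepsilon/2)b_T}e^{o(M)}.$$

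For fixed $h$, a fixed set $T$ of size at most $\sigma^2L^2$, and $b\ge cM/L$,

$$\mathbb P_{h'}(b_T=b)\le\binom{\sigma M}{b}\Big(\frac{\sigma|T|}{m-\sigma}\Big)^b\le\Big(\frac{CL^3}m\Big)^b .$$

There are $e^{O(L^3)}=e^{o(M)}$ possible sets $T$. The aligned pairs thus contribute at most

$$e^{o(M)}\sum_{b\ge cM/L}\big(CL^3m^{-\varepsilon/2}\big)^b\le e^{-c'M}\to0 .\qquad∎$$

*Proof of Theorem 5.* The ciphertexts have density $\varphi=\mathbb E_h\varphi_{B(h)}$. Put $\tilde\varphi=\mathbb E_h\tilde\varphi_h\le\varphi$. By Lemma 2(c), Lemma 9 and Cauchy–Schwarz,

$$\mathbb E_0\tilde\varphi^2\le\big(\mathbb E[e^{2U}\mathbf 1_{\text{not aligned}}]\big)^{1/2}\big(\mathbb Ee^{2R}\big)^{1/2}+o(1).$$

This is at most $1+o(1)$ by Lemmas 7 and 8. Since $\mathbb E_0\tilde\varphi\to1$,

$$\mathbb E_0|\varphi-1|\le\mathbb E_0(\varphi-\tilde\varphi)+\big(\mathbb E_0(\tilde\varphi-1)^2\big)^{1/2}\to0 .\qquad∎$$

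### D. The lifetime of the key

We now apply the criterion to random plaintexts and give two attacks that match it.

**Theorem 10.** *Assume (2), fix $\sigma\ge1$ and $\varepsilon>0$, and let $L^2\le s\le E/L$. Put*

$$M_1=\frac{2\sigma\,mn\log m}{E^2},\qquad M_2=\frac{s\,m^{3/2}n^{1/2}}{E^2}.$$

*For the scheme (1) and random $s$-sparse lists, the following hold.*

*(a) If $M\le(1-\varepsilon)M_1$ and $M/M_2\to0$, then $\operatorname{Adv}(M)\to0$.*

*(b) If $M\ge(1+\varepsilon)M_1$, then $\operatorname{Adv}(M)\to1$.*

*(c) If $M/M_2\to\infty$, then $\operatorname{Adv}(M)\to1$.*

*In particular, if $s\sqrt{m/n}/\log m\to\infty$, the advantage jumps from zero to one at $(1+o(1))M_1$.*

*Proof.* Take $\alpha=1/n$, so that $\beta=2\sigma LM/M_1$. Whenever $M=O(M_1)$, Lemma 3(a) and $s\ge L^2$ give condition (i) with probability tending to one. So (6), (7) and (10) are available, as they only need (i) and $\beta=O(L)$. Note also that $s^2/n\le L^{-8}$.

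(a) Condition (iii) holds, and Lemma 3(b) gives

$$\mathbb E\big[\kappa^2\|P\|_F^2/m\big]\le o(1)+6(M/M_2)^2\to0 .$$

By Markov's inequality, (i)–(iii) hold uniformly on a set of lists whose probability tends to one. By Theorem 5, both of Eve's views are within $o(1)$ of $X$ paired with independent white noise.

(b) By monotonicity, take $M=\lceil(1+\varepsilon)M_1\rceil\ge L^8$. Fix $\eta>0$ with $(1-4\eta)(1+\varepsilon)>1$, and an integer $\nu\ge3$ with $\cos^2(\pi/\nu)\ge1-\eta$. Let $\mathcal H$ be the set of typical filter lists whose phases are $\nu$-th roots of unity, so $|\mathcal H|\le(\nu m)^{\sigma M}$. Eve forms the matrices $B(h')$ from $X$ and accepts if

$$\max_{h'\in\mathcal H}\Psi_{B(h')}\ge(1-2\eta)\beta M .$$

Suppose $X$ was encrypted. The true list $h$ is typical with probability $1-o(1)$. Rounding its phases gives $h'\in\mathcal H$ with $|\mu(0)|^2\ge1-\eta$. By (7), (10) and Lemma 2(a), given $h$ the statistic $\Psi_{B(h')}$ has mean at least $(1-\eta)\beta M-o(M)$ and variance $O(ML)$. So Eve accepts with probability $1-o(1)$.

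Suppose instead that $X'$ was encrypted, with Gram matrix $G'$. Given $X'$ and the true filters, let $I+A$ be the covariance of $Y$. For every $h'$,

$$|\operatorname{tr}AB(h')|\le\sigma^2\kappa\Big(M+\sum_{k\ne l}|G_{kl}G'_{kl}|\Big).$$

By Lemma 3(b), the right side has expectation $O(\kappa M+\beta Ms^2/n)=o(M)$. Lemma 2(a), (10) and a union bound show that Eve accepts with probability at most

$$o(1)+(\nu m)^{\sigma M}\exp\big(-(\tfrac12-2\eta)\beta M+o(M)\big).$$

This tends to zero by the choice of $\eta$.

(c) By (b), we may assume $M\le2M_1$. Let $P^\circ=P-I$ and $\rho=\|P^\circ\|_F^2$. Lemma 3(c) and (6) give

$$\kappa^2\rho/m\ge(M/M_2)^2-o(1)\to\infty.\tag{11}$$

In particular, $\rho\ge M^2/(2ns^2)$ for large $m$. Eve compares power spectra by computing

$$\Theta=\sum_ju_j^TP^\circ u_j,\qquad u_j=\big(|\hat y_k(j)|^2-1\big)_k .$$

Let $P'$ and $\Lambda'$ belong to the list actually encrypted, which is either $X$ or $X'$. Condition on the lists, with $\kappa\Lambda'=O(L)$. For $k\neq l$, the Gaussian fourth moment formula gives

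$$\mathbb E[u_j(k)u_j(l)\mid h]=r^2\Big[(|a_k|^2-1)(|a_l|^2-1)+P'_{kl}|a_k|^2|a_l|^2\Big],\tag{12}$$

where $a_k=a_k(j)$. Thus $\mathbb E\Theta=\kappa\sum_{k\ne l}P_{kl}P'_{kl}$. Also $\mathbb Eu_ju_j^T\preceq CI$, since its diagonal is bounded and its off-diagonal part has norm at most $r^2\Lambda'$.

We claim that $\operatorname{Var}\Theta=O(m\rho)$. Given $h$, the frequencies are independent, with covariances at most $2I$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(u_j^TP^\circ u_j\mid h)\le C\sum_k\mathbb E\big[|\hat y_k(j)|^2(P^\circ u_j)_k^2\mid h\big]\le C\,\mathbb E\big[\|P^\circ u_j\|^2\mid h\big].$$

The last step uses Cauchy–Schwarz and the hypercontractive bound $\|q\|_4\le3\|q\|_2$ for real quadratic polynomials $q$ of Gaussians. Hence $\mathbb E\operatorname{Var}(\Theta\mid h)\le Cm\rho$.

By (12), $\mathbb E[\Theta\mid h]=\sum_jf(\zeta(j))$ for a function $f$ with

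$$|\partial_{kp}f|\le Cr^2\Big(\Big|\sum_lP^\circ_{kl}(|a_l|^2-1)\Big|+\sum_lP^\circ_{kl}P'_{kl}\Big).$$

We use independence for the first sum and Cauchy–Schwarz for the second. Lemma 6 then bounds the variance of this conditional mean by $Cmr^4\Lambda'\rho=O(m\rho)$. This proves the claim.

By (11), the standard deviation of $\Theta$ is $o(\kappa\rho)$ in both cases. Its mean is $\kappa\rho$ if $X$ was encrypted. Otherwise its mean is nonnegative and averages over the lists to at most $\kappa M^2/n^2$, so it is $o(\kappa\rho)$ in probability. The test $\Theta\ge\kappa\rho/2$ therefore succeeds. ∎

The two thresholds have different causes. An Eve who knew the filters would collect about $\beta/2$ nats of evidence per message, while guessing the delays costs her $\sigma\log m$ nats per message. These balance at $M_1$. The threshold $M_2$ arises because phases and delays do not hide Fourier magnitudes. The attack in (c) takes polynomial time, whereas the one in (b) is an exhaustive search.

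For $m\asymp n$ and $E\asymp s\log n$ within our range, the lifetime has order $(n/s)^2/\log n$. The quadratic scale of [1] thus reappears, for a different reason, as a scale of message secrecy. Our notion of secrecy is strict. Its failure, here and in Theorem 4, means that Eve can check a candidate list. We do not claim that she can read new messages at that point.

### E. Chosen plaintexts and other filters

Suppose that, after $x_k$ has been chosen, a fresh Haar unitary $W_k\in\mathbb C^{n\times n}$ is made public, for instance by a common random source. Alice encrypts $W_kx_k$, and Bob decrypts with the Gaussian matrix $QW_k$. No additional secret is needed.

**Corollary 11.** *Assume (2) and $M\le(1-\varepsilon)M_1$. In this variant, let Eve choose each unit vector $x_k$ after seeing all earlier unitaries and ciphertexts. Her view is within total variation $o(1)$ of her view when all ciphertexts are replaced by independent white noise.*

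*Proof.* The vectors $v_k=W_kx_k$ are independent, uniform on the sphere and independent of the key. By Lemma 3 with $s=n$, this list satisfies (i) and (iii) for $\alpha=1/n$ with probability tending to one. Also,

$$\mathbb E[\kappa^2\|P\|_F^2/m]\le o(1)+6\beta^2/m\to0.$$

By Theorem 5, $(v_k,y_k)_k$ is within $o(1)$ of $(v_k)_k$ paired with independent white noise.

In both experiments, Eve's view can be simulated from these pairs in the same way. When she submits $x_k$, draw $W_k$ uniformly among the unitaries mapping $x_k$ to $v_k$, and return $(W_k,y_k)$. Simulation cannot increase total variation. ∎

*Remark 2 (other filters).* Consider any filter law that is invariant under global phases and cyclic shifts and satisfies $\max_j|a(j)|\le b$, where $b\ge1$. Normalized Gaussian taps on a uniformly random support are an example, with $b=\sqrt\sigma$. If (2) holds for $b^2E$, then Theorem 10(a) holds for this law with $\sigma$ replaced by $1$ and $E$ by $b^2E$.

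To see this, take one-tap ciphertexts of energy $b^2E$ and convolve each with an independent filter from the law, divided by $b$. The noise variance at each frequency is then at most $1-r$. Adding independent noise produces the desired ciphertexts, and none of these operations increases the advantage.

*Remark 3 (a ceiling for all filters).* Shannon's argument [7] limits every filter law with $\mathbb E\|h\|^2\le1$. Let the messages be independent and uniform on $e^b$ unit vectors, with $b\ge1$. Suppose that both Bob's error probability per message and the advantage vanish. Fano's inequality, continuity of entropy and concavity of $\log\det$ give

$$(1-o(1))Mb\le I(X;Y\mid Q)-I(X;Y)\le I(Q;Y\mid X,h)\le mn\log\Big(1+\frac{2EM}{mn}\Big).$$

Hence $M=O(mn\log E/b)$. For polylogarithmic $E$, the value $M_1$ is within a polylogarithmic factor of this ceiling.

## V. Conclusion

In the low signal-to-noise range (2), private random filters allow a Gaussian key to be reused with unconditional message secrecy. For filters with a fixed number of equal-power taps and random plaintexts with $\log^2m\le s\le E/\log m$, we determined the order of the key lifetime. When $s\sqrt{m/n}\gg\log m$, it is $(2+o(1))\sigma mn\log m/E^2$, compared with order $\sqrt{mn}/E$ without the filter.

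Our results are asymptotic, and the sharp constant is proved only for this filter model. It remains open whether efficient eavesdroppers need order $M_2$ messages when $M_2\gg M_1$. It is also open whether filters with a growing number of taps can reach the ceiling of Remark 3 for large $s$.
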